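# Non-reciprocal chaos without barriers: vanishing transition costs in the fully asymmetric quadratic spherical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ variables on a sphere, driven by a Gaussian quadratic force with fully non-reciprocal couplings and no ferromagnetic bias. Mean-field theory places the chaotic attractor of this model away from its exponentially many equilibria. We ask what it costs, in Freidlin–Wentzell action, to push the system from the attractor to an equilibrium. We prove that the cost per degree of freedom vanishes, and that it does so for *all* pairs of configurations. For every $\varepsilon>0$ there is a time, independent of $N$, in which any point can be driven to any other with action at most $\varepsilon N$, with probability tending to one as $N\to\infty$. The model therefore has no robust trapping region, no extensive potential landscape and no extensive activation barrier. The proof combines a Gaussian volume estimate with a construction of neutral modes in free probability. We do not estimate the time, and we do not exclude barriers of size $o(N)$.

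---

Large systems with random non-reciprocal interactions are typically chaotic [1,2]. Two methods dominate their study. Dynamical Mean-Field Theory (DMFT) follows trajectories from typical initial conditions [1–3], and the Kac–Rice formalism counts equilibria [4–6]. Fournier, Pacco, Ros and Urbani [7] applied both to one solvable model and found that they describe different regions of phase space. In particular, the force on the chaotic attractor does not vanish, which indicates that the attractor is separated from the equilibria.

This separation concerns where trajectories spend their time. It leaves open whether anything *holds* them there. That is measured by the least forcing needed to move the system from one place to another, the Freidlin–Wentzell quasi-potential [8], which generalizes energy barriers to non-gradient dynamics. In high dimension such costs have been studied mainly for gradient systems [9,10]. The closest work is that of Louis-Sarrola, Ros and Urbani [11], who solve the control problem for a linear reciprocal force on the sphere. In the marginal case they find that the cost per degree of freedom of moving between the two minima vanishes at long times. Climbing in energy remains costly in every gradient system. For chaotic systems, small controls are known to steer a trajectory *within* an attractor [12], whereas leaving an attractor normally has a positive cost.

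Here we ask how high the barrier between the attractor and the equilibria of [7] is. For fully non-reciprocal couplings without bias, we prove that there is none at order $N$, and that the quasi-potential is flat on the entire sphere. The endpoints may depend on the disorder in an arbitrary way. The result thus covers the true long-time attractors at fixed large $N$, which DMFT does not access directly. We know of no earlier determination of the quasi-potential in a nonlinear model of this class. All proofs are in the Supplemental Material (SM).

**The model.** On $\mathbb R^N$ write $\langle x,y\rangle=x\cdot y/N$ and $|x|^2=\langle x,x\rangle$, and let $\mathbb S=\{|x|=1\}$. With independent standard Gaussians $G_{ijk}$, set
$$
f_i(x)=\frac1N\sum_{j,k}G_{ijk}x_jx_k,\qquad \dot x=F(x):=f(x)-\langle x,f(x)\rangle\,x .\tag{1}
$$
This is the spherical model of [7] with reciprocity $\alpha=0$, bias $J=0$ and $2g^2=1$. The value of $g$ only fixes the unit of time. The cost per degree of freedom of a transition in time $T$ is
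$$
S_T(x,x')=\inf\Big\{\int_0^T|u|^2dt:\ \dot x=F(x)+u\ \text{ on }\mathbb S,\quad x(0)=x,\ x(T)=x'\Big\}.\tag{2}
$$
We call $\int|u|^2dt$ the action of the path. "With high probability" (w.h.p.) means with probability over $G$ tending to one as $N\to\infty$.

**Transition costs ($\alpha=J=0$).**

> **Theorem.** For every $\varepsilon>0$ there is $T_\varepsilon<\infty$, independent of $N$, such that w.h.p. the model (1) satisfies
> $$S_T(x,x')\le\varepsilon\qquad\text{for all }x,x'\in\mathbb S\text{ and all }T\ge T_\varepsilon .$$

> **Corollary.** Fix $\varepsilon,\delta,\gamma>0$. There are $T,\theta_0>0$, independent of $N$, such that the following hold w.h.p.
>
> (a) *No trapping region.* If a nonempty set $E\subset\mathbb S$ contains the $\delta$-neighborhood of its image under the time-one flow of (1), then $E=\mathbb S$.
>
> (b) *No landscape.* If $U\in C^1(\mathbb S)$ satisfies $\langle\nabla U,F\rangle\le-|\nabla U|^2$, the gradient being taken for $\langle\cdot,\cdot\rangle$, then $\max U-\min U\le\varepsilon$. This covers every decomposition of $F$ into $-\nabla U$ and a field orthogonal to $\nabla U$.
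>
> (c) *No activation barrier.* Add Langevin noise on the sphere at any temperature $\theta\in(0,\theta_0]$. From every starting point, every ball of radius $\delta$ in $\mathbb S$ has probability at least $\frac14e^{-\varepsilon N/\theta}$ at time $T$. The stationary measure obeys the same bound.
>
> (d) *Confined model.* For $\dot x=-(|x|^2-\gamma)x+f(x)$ on $\mathbb R^N$, every $x$ with $\delta\le|x|\le1/\delta$ can be driven to every nonzero equilibrium within time $T$, with action at most $\varepsilon$.

**Comparing attractor and equilibria.** According to [7], typical trajectories settle at a Lagrange multiplier $\langle x,f(x)\rangle=\sqrt{2/3}$ and a squared force $|F|^2=1/3$. The theorem is compatible with this. It shows that these values are selected statistically and are not protected by a barrier: a weak forcing brings the system to rest at any equilibrium, however atypical. Since $F(-x)=F(x)$, the map $x\mapsto-x$ reverses time and exchanges attractors with repellers. These too are joined at vanishing cost.

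**How the paths are built.** The flow (1) is the motion of the direction of a solution of $\dot y=f(y)$. A fixed error in this equation has little effect on the direction when $|y|$ is large. The proof exploits this in three stages.

1. Three small kicks bring *any* configuration to a trajectory that solves the stationary DMFT equation (SM, Sec. III).
2. This trajectory has almost neutral linear modes. Adding many of them gives a chain of almost exact trajectories whose multiplier decreases towards zero. Passing between two trajectories at distance $d$ costs only $O(d^3)$, and $O(d^{-2})$ passages suffice.
3. At zero multiplier, a duality provides neutral modes along every path, even a discontinuous one. We concatenate a trajectory coming from $x$ with one leading to $x'$, and inflate $|y|$ at the junction until the jump is negligible.

Adding small orthogonal increments chosen from a spectral subspace is an idea of Subag [13], applied to random equations by Montanari and Subag [14]. Here the increments are whole trajectories.

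**Conclusions.** In the fully non-reciprocal quadratic model without bias, every transition has vanishing cost per degree of freedom. The weak-noise steady state therefore cannot be a Boltzmann weight of a nonconstant extensive potential. In the gradient case $\alpha=1$, by contrast, a transition costs at least four times the gain in energy density. We do not know whether barriers appear as soon as $\alpha>0$ or only above a threshold. The case $J>0$ and the growth of $T_\varepsilon$ also remain open.

---

# Supplemental Material

Section I proves two estimates on the disorder that hold uniformly in phase space. Section II uses them to pass to a Hilbert space at $N=\infty$. Section III shows that every point can be brought to a solution of DMFT. Section IV constructs neutral modes, and Sec. V assembles the paths and proves the Theorem. Section VI proves the Corollary.

## I. Uniform estimates on the disorder

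Let $b$ be the symmetric bilinear map with $f(x)=b(x,x)$, and let $A(y)=2b(y,\cdot)$ be the Jacobian of $f$ at $y$. Define the symmetric matrix $B(w)$ by $\langle v,B(w)v'\rangle=\langle w,b(v,v')\rangle$, and put $\operatorname{tr}=N^{-1}\operatorname{Tr}$. For unit vectors, $\langle w,b(v,v')\rangle$ is Gaussian with variance at most $1/N$. A net argument therefore gives an absolute constant $L$ such that w.h.p.
$$|b(v,v')|\le L|v||v'|\qquad\text{for all }v,v'.\tag{S1}$$

### A. Jacobians at arbitrary points

Let $H_0$ be a separable real Hilbert space with orthonormal basis $(h_j)$. Take free semicircular elements $\mathsf s_j,\mathsf s_j'$ of unit variance. They generate a unital $C^*$-algebra $\mathcal A$ with a faithful trace $\tau$. Set $a(h_j)=\mathsf s_j+i\mathsf s_j'$ and extend linearly. The operator norm of $a(h)$ is at most $3|h|$. We use two known facts.

**(F1)** [15] The $a(h_j)$ are the limit in $*$-moments of independent real Gaussian matrices with i.i.d. entries of variance $2/N$. The joint law of $a(y_1),\dots,a(y_d)$ depends only on the Gram matrix of the $y_j$, and is invariant under $a\mapsto\pm a^*$. Words without adjoints satisfy
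$$\tau\big[(a(y_1)\cdots a(y_k))^*\,a(y_1')\cdots a(y_l')\big]=\delta_{kl}\prod_j2\langle y_j,y_j'\rangle.\tag{S2}$$

**(F2)** The only projections in $\mathcal A$ are $0$ and $1$, so every self-adjoint element has connected spectrum. This goes back to Pimsner and Voiculescu. It is proved in [16, Eq. (1.10)] for finitely many generators, and it passes to the inductive limit.

**Lemma 1.** *Fix a word $P$ in $d$ letters and their adjoints. The suprema over $|y_1|,\dots,|y_d|,|w|\le1$ of*
$$\big|\operatorname{tr}P(A(y_1),\dots)-\tau P(a(y_1),\dots)\big|\qquad\text{and}\qquad\big|\operatorname{tr}[B(w)P(A(y_1),\dots)]\big|$$
*tend to zero in probability.*

*Proof.* First take the vectors deterministic. By rotation invariance we may assume that they are supported on the first $d+1$ coordinates. Under (S1), deleting the corresponding rows and columns changes the traces by $O(1/N)$. What remains of each $A(y)$ is a linear combination of $d+1$ independent matrices as in (F1). What remains of $B(w)$ involves only the $G_{ijk}$ with $i\le d+1$, so it is centered Gaussian and independent of these matrices. Both quantities thus tend to zero in probability, at a rate independent of the vectors.

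A change $\delta G$ alters $A(y)$ and $B(w)$ by at most $2N^{-1/2}\|\delta G\|_2$ in Hilbert–Schmidt norm. On the set where (S1) holds, both traces are therefore $O(1/N)$-Lipschitz in $G$. Gaussian concentration, applied to a Lipschitz extension, bounds the probability of a fixed deviation on this set by $e^{-cN^2}$. The traces are also $O(1)$-Lipschitz in the vectors, so a union bound over a net of size $e^{O(N)}$ concludes. ∎

### B. The volume of atypical initial conditions

Let $\Theta$ be the linear map on symmetric tensors with $\Theta(v\otimes v)=f(v)$, the scalar product being $\langle v\otimes v,v'\otimes v'\rangle=\langle v,v'\rangle^2$. It sends orthonormal tensors to independent standard Gaussian vectors. Define spaces of bounded dimension by
$$\mathcal V_0(x)=\mathbb Rx,\qquad W_n(x)=\mathrm{Sym}^2\,\mathcal V_n(x),\qquad\mathcal V_{n+1}(x)=\mathbb Rx+\Theta W_n(x).$$
They increase with $n$.

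For a linear map $M$ with singular values $\mu_j$, put $\Delta(M)^2=\sum_j(\mu_j-1)^2$. This is the squared Hilbert–Schmidt distance from $M$ to the isometries, so it can only decrease under restriction. Set
$$\Delta_n(x)=\Delta(\Theta|_{W_n(x)}),\qquad\rho_n(x)=\operatorname{dist}(x,\Theta W_n(x)).$$

**Lemma 2.** *For fixed $n$ and $m,\rho,R>0$, w.h.p.*
$$\mathrm{Vol}\{|x|\le R,\ \rho_n(x)\le\rho,\ \Delta_n(x)\ge m\}\le e^{-Nm^2/4}\,\mathrm{Vol}\{|x|\le\rho\}.$$

*Proof.* We reveal the disorder sequentially, as in [17]. Fix $x$, and let $d=d(n)$ bound $\dim W_n(x)$. Applying Gram–Schmidt to $W_0(x)\subset W_1(x)\subset\cdots$, and padding if necessary, gives orthonormal tensors $e_1,\dots,e_d$ whose span contains $W_n(x)$. Each $e_k$ is determined by $x$ and $\Theta e_1,\dots,\Theta e_{k-1}$. Hence $(\Theta e_1,\dots,\Theta e_d)$ has the law of a standard Gaussian $N\times d$ matrix $\Xi$, whatever $x$ is. By Fubini's theorem, the expected volume is at most
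$$\mathbb E\big[\mathbf 1\{\Delta(\Xi)\ge m\}\,\mathrm{Vol}\{|x|\le R,\ \operatorname{dist}(x,\operatorname{ran}\Xi)\le\rho\}\big].$$
The inner volume is at most $e^{o(N)}\mathrm{Vol}\{|x|\le\rho\}$. The function $\Delta(\Xi)$ is $N^{-1/2}$-Lipschitz and has mean $o(1)$, so $\mathbb P(\Delta(\Xi)\ge m)\le e^{-Nm^2/2+o(N)}$. Markov's inequality concludes. ∎

## II. The limit $N\to\infty$

### A. Reduction to a Hilbert space

The field $F$ has a zero. Otherwise the even map $f/|f|$, which has even degree, would be homotopic to the identity of $\mathbb S$. A path can be routed through this zero and wait there at no cost. It therefore suffices to prove the Theorem for paths of duration *at most* some $T_\varepsilon$.

By a diagonal argument, there are events $\Omega_N$ of probability tending to one with the following property. Every sequence of disorders in $\Omega_N$ satisfies (S1), the limits of Lemma 1, and eventually each bound of Lemma 2 with rational parameters.

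Suppose that the Theorem fails. Then there are $\varepsilon_0>0$ and, along a subsequence of $N$, disorders in $\Omega_N$, times $T_N\to\infty$ and points $x_N,x_N'$, such that every path from $x_N$ to $x'_N$ of duration at most $T_N$ has action above $\varepsilon_0$. We fix these data.

Take a free ultrafilter on the subsequence, along which all limits in $N$ are now understood. Let $\mathcal H$ be the Hilbert space of bounded sequences $(v_N)$ modulo null sequences, with scalar product $\lim\langle v_N,v_N'\rangle$. The maps $b,f,A$ act on $\mathcal H$ and obey (S1), and the definitions of Sec. I B make sense there. On compact time intervals, solutions of the differential equations below are represented by their finite-$N$ solutions.

For nonzero $y,y'\in\mathcal H$, let $\mathsf S(y,y')$ be the infimum of the limiting action over sequences of paths of duration $o(T_N)$ whose endpoints represent $y/|y|$ and $y'/|y'|$. **We shall prove that $\mathsf S\equiv0$**, which is the desired contradiction.

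Moving along a geodesic at unit speed gives the first bound below, with $L_1=\pi(1+L)^2$. It follows that $\mathsf S$ satisfies the triangle inequality. The identity is time reversal:
$$\mathsf S(y,y')\le L_1\frac{|y-y'|}{|y|},\qquad\mathsf S(y,y')=\mathsf S(-y',-y).\tag{S3}$$

For a Lipschitz path $y$ in $\mathcal H\setminus\{0\}$ and $\lambda\in\{0,1\}$, call $r=\dot y+\lambda y-f(y)$ its *residual*. In the time variable $\int|y|dt$, the direction $y/|y|$ solves the equation in (2), with $u$ the tangential part of $r/|y|^2$. Approximating by piecewise linear paths, which lift to finite $N$, gives
$$\mathsf S(y(t_0),y(t_1))\le\int_{t_0}^{t_1}\frac{|r|^2}{|y|^3}\,dt.\tag{S4}$$

### B. Fresh directions

Given $H_0$, let $\mathcal F$ be the closure of the real span of the words in the $a(h),a(h)^*$ for the norm $\|V\|^2=\tau(V^*V)$. The operators $a(h)$ act on $\mathcal F$ by left multiplication.

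**Lemma 3.** *For every closed separable $H_0\subset\mathcal H$ there is a linear isometry $\iota:\mathcal F\otimes\ell^2\to\mathcal H$ such that, for all $V$ and all $h\in H_0$,*
$$\iota(a(h)V)=A(h)\,\iota V,\qquad\iota V\perp H_0,\qquad f(\iota V)\perp H_0.$$

*Proof.* Choose representatives $h_{j,N}$ of a basis of $H_0$. For a word $P$, let $P_N$ be the same word in the $A(h_{j,N})$ and their transposes. Let $\xi^1,\xi^2,\dots$ be independent standard Gaussian vectors of $\mathbb R^N$. The quantities
$$\langle P_N\xi^k,P_N'\xi^l\rangle,\qquad\langle h_{j,N},P_N\xi^k\rangle,\qquad\langle P_N\xi^k,B(h_{j,N})P_N'\xi^l\rangle$$
have variance $O(1/N)$. By Lemma 1, their means tend to $\delta_{kl}\tau(P^*P')$, $0$ and $0$. There are countably many of them, so we can select deterministic sequences $\xi^k_N$ that realize all these limits. Let $\iota$ send the $k$-th copy of $P$ to $(P_N\xi_N^k)$, and extend by linearity and continuity. ∎

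### C. Kicks

Let $\phi_t$ be the flow of $\dot y=f(y)$ in $\mathcal H$, and $t_*(y)\in(0,\infty]$ the lifetime of $y$. By (S1), $|y|\,t_*(y)\ge1/L$ for $y\neq0$. The *kernel* and the *defect* of a path are
$$K(t,t')=\langle y(t),y(t')\rangle,\qquad D(t,t')=\langle f(y(t)),f(y(t'))\rangle-K(t,t')^2.$$
A trajectory obeys the DMFT equation for its correlation function exactly when $D=0$.

Let $\mathcal V(x)$ be the closure of $\bigcup_n\mathcal V_n(x)$. It is separable and contains the orbit of $x$. Let $W(x)$ be its Hilbert symmetric square.

**Lemma 4.** *For all $y\in\mathcal H$ and $\sigma>0$ there is a point $x$, called a kick of $y$ of size $\sigma$, with the following properties.*

*(a) Up to time $\min(t_*(x),t_*(y))$, the orbits of $x$ and $y$ have the same defect. Their difference $z(t)=\phi_t(x)-\phi_t(y)$ is orthogonal to the orbit of $y$. If $K$ is the kernel of that orbit, the kernel $Z$ of $z$ solves*
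$$Z(t,t')=\sigma^2+\int_0^t\!\!\int_0^{t'}(2KZ+Z^2).\tag{S5}$$

*(b) The map $\Theta$ extends to a bounded operator on $W(x)$, and $\Theta^*\Theta-1$ is compact there. If $\operatorname{dist}(x,\Theta W(x))\le\sigma$, the orbit of $x$ has zero defect.*

*Proof.* Let $x_N$ be the position at time $\sigma^2$ of a standard Brownian motion in $\mathbb R^N$ started at $y_N$. We verify countably many properties, each with probability tending to one, and select a sequence that has them all.

(a) With probability tending to one, the Brownian path stays in the ball of radius $|y|+2\sigma$. Take $t,t'$ rational and so small that the flow is uniformly smooth on this ball. Let $U_t$ be the Jacobian matrix of $\phi_t$, and $\nabla^2$ the Euclidean Laplacian in the initial point. Then
$$\partial_t\nabla^2\phi_t=A(\phi_t)\nabla^2\phi_t+2v_t,\qquad\text{where }\langle w,v_t\rangle=\operatorname{tr}[B(w)U_tU_t^{\mathsf T}].$$
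The Dyson series expresses $U_t$ through words in the matrices $A(\phi_{t_1})$, $t_1\le t$, without transposes. Lemma 1 therefore gives $|v_t|\to0$ uniformly on the ball. So $\nabla^2\phi_t$ and $\nabla^2\dot\phi_t$ tend to zero. Using Lemma 1 again, together with (S2), we obtain uniformly
$$
\begin{aligned}
\tfrac12\nabla^2\langle\phi_t,\phi_{t'}\rangle&=\operatorname{tr}(U_t^{\mathsf T}U_{t'})+o(1),\qquad\operatorname{tr}U_t=1+o(1),\\
\tfrac12\nabla^2\langle\dot\phi_t,\dot\phi_{t'}\rangle&=2\langle\phi_t,\phi_{t'}\rangle\operatorname{tr}(U_t^{\mathsf T}U_{t'})+o(1).
\end{aligned}
$$
These scalar functions have Euclidean gradients $O(N^{-1/2})$. Hence the defect has Laplacian $o(1)$, and the martingale terms in Itô's formula vanish in the limit.

Along the Brownian path, up to $o(1)$, the defect and $\langle\phi_{t'}(y_N),\phi_t(\cdot)\rangle$ are thus constant, while $\langle\phi_t,\phi_0\rangle$ increases by $\sigma^2$. It follows that the orbit of $x$ has kernel $K+Z$, with $Z(t,0)=\sigma^2$ and $\partial_t\partial_{t'}Z=(K+Z)^2-K^2$. This proves (a) for small times. Orbits are real analytic, so the identities extend to the whole interval.

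(b) A set of volume at most $e^{-cN}\mathrm{Vol}\{|x|\le\sigma\}$, with $c>0$, contains $x_N$ with probability tending to zero. Lemma 2 then gives
$$\lim\Delta_n(x_N)^2\le4\log^+\big(\lim\rho_n(x_N)/\sigma\big).$$
A basis of $W_n(x)$ lifts to tensors in $W_n(x_N)$. Therefore $\Delta_n(x)\le\lim\Delta_n(x_N)$ and $\rho_n(x)\ge\lim\rho_n(x_N)$. Since $\Delta_n$ increases and $\rho_n\le|x|$ decreases with $n$,
$$\sup_n\Delta_n(x)^2\le4\log^+\big(\inf_n\rho_n(x)/\sigma\big)<\infty.$$
Thus $\Theta$ is bounded on $W(x)$, and $\Theta^*\Theta-1$ is Hilbert–Schmidt. If $\inf_n\rho_n(x)\le\sigma$, then $\Theta$ is an isometry on $W(x)$ and the defect vanishes. ∎

We record two properties of (S5).

*Monotonicity.* Write $K\succeq K'$ when $K-K'$ is a positive semidefinite kernel. By the Schur product theorem, the Picard iterates of (S5) started from $\sigma^2$ increase for $\succeq$, and each is monotone in $K$. The kernel $Z$ dominates them, and by uniqueness it is their limit. In particular, if the iterates are uniformly bounded on the diagonal up to a time $t_1<t_*(y)$, then $t_*(x)>t_1$.

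*Blow-up.* For a continuous function $k$ on $[0,t_1]^2$ and a constant $q>0$,
$$k(t,t')\ge q+\int_0^t\!\!\int_0^{t'}k^2\ \text{ on }[0,t_1]^2\quad\Longrightarrow\quad q\,t_1^2\le6.\tag{S6}$$
Indeed, $k_0=q(1-qtt'/6)^{-2}$ satisfies $\partial_t\partial_{t'}k_0=(\frac13+\frac{qtt'}9)k_0^2\le k_0^2$ while $qtt'<6$. Gronwall's inequality gives $k\ge k_0$ there.

Comparing with $K=0$, we conclude that every kick of size $\sigma$ satisfies
$$\min(t_*(x),t_*(y))\le\sqrt6/\sigma.\tag{S7}$$

## III. Reaching a mean-field orbit

The substitution $Y(s)=e^{-s}\phi_{1-e^{-s}}(Y(0))$ turns $\dot y=f(y)$ into
$$\dot Y=-Y+f(Y).\tag{S8}$$
A *mean-field orbit* is a nonzero solution $Y:\mathbb R\to\mathcal H$ of (S8) with zero defect and a stationary kernel $C(s-s')$. Its kernel solves $C-C''=C^2$, which is the Newton equation of [7] in rescaled units.

**Proposition 5.** *For every $y_0\ne0$ and $\varepsilon>0$ there is a mean-field orbit $Y$ with $\mathsf S(y_0,Y(0))\le\varepsilon$.*

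*Proof.* If $t_*(y)<\infty$, call the solution of (S8) from $t_*(y)y$ the *rescaled orbit* of $y$. It satisfies $t_*(Y(s))=1$ and $|Y(s)|\ge1/L$. We say that $y$ *settles* if its rescaled orbit is bounded and the defect of $Y(s_n+\cdot)$ tends to zero on $[0,\infty)^2$ for some $s_n\to\infty$.

*Step 1: a settling point reaches a mean-field orbit at zero cost.* The kernels of the shifts of $Y$ have uniformly bounded derivatives of every order. Some limit $K$ of these kernels therefore satisfies $(\partial_s+1)(\partial_{s'}+1)K=K^2$ on $\mathbb R^2$. In the variables $p=(s+s')/2$ and $q=s-s'$, this is the damped wave equation
$$\tfrac14K_{pp}-K_{qq}+K_p=K^2-K.$$

We use the energy-flux argument of [18]. Multiply by $e^{-|q|/\ell}K_p$ and integrate over $0\le p\le\ell^2$, $q\in\mathbb R$. The boundary terms are $O(\ell)$. By Cauchy–Schwarz, $I=\iint e^{-|q|/\ell}K_p^2$ then obeys $I\le c\ell+c\sqrt{\ell I}$, so $I=O(\ell)$. Some $p$-interval of length $\sqrt\ell$ thus carries only $O(\ell^{-1/2})$ of this integral. Letting $\ell\to\infty$, we find new times $s_n\ge n$ along which the kernels of $Y(s_n+\cdot)$ converge locally uniformly to a nonzero stationary solution.

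Let $Y_N$ be finite-$N$ solutions representing $Y$. Choose $n=n(N)\to\infty$ so slowly that $s_n=o(T_N)$ and the kernels of $Y_N$ and $Y$ differ by at most $1/n$ on $[0,s_n+n]^2$. The sequence $Y_N(s_{n(N)}+\cdot)$ defines a mean-field orbit, and it is reached without forcing.

It remains to reach a settling point. Put $\sigma=\varepsilon/(3L_1)$, and call a kick of $y$ *small* if its size is at most $\sigma|y|$. Let $\mathcal R_k$ be the set of points obtained from $y_0$ by flowing forward, multiplying by positive scalars, and making at most $k$ small kicks. By (S3), $\mathsf S(y_0,\cdot)\le\varepsilon$ on $\mathcal R_3$.

*Step 2: suppose that a small kick $x$ of some $y\in\mathcal R_2$ has $t_*(x)<t_*(y)$.* The orbit of $y$ is bounded up to time $t_*(x)$. By (S5), the kernel $\tilde K$ of the orbit of $x$ then satisfies $\tilde K(t,t')=\int_0^t\int_0^{t'}\tilde K^2+O(1)$. Hence, for a constant $c$ and all $t,t'\in[t_0,t_*(x))$,
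$$\tilde K(t,t')\ge\tilde K(t_0,t_0)-c+\int_{t_0}^t\!\int_{t_0}^{t'}\tilde K^2.$$
By (S6), $(t_*(x)-t_0)^2\tilde K(t_0,t_0)$ is bounded, so the rescaled orbit of $x$ is bounded. Its defect is the bounded defect of the orbit of $y$, multiplied by $(t_*(x)-t)^2(t_*(x)-t')^2$. Thus $x$ settles.

*Step 3: suppose that no small kick of a point of $\mathcal R_2$ shortens its lifetime.* Then (S7) gives
$$|y|\,t_*(y)\le R:=\sqrt6/\sigma\qquad\text{on }\mathcal R_2.\tag{S9}$$
Let $x_1$ be a small kick of $y_0$, and $Y$ its rescaled orbit. This orbit lies in $\mathcal R_1\cap\mathcal V(x_1)$ and is bounded by $R$. We show that $x_1$ settles.

By Lemma 4(b), $f$ is weakly continuous on bounded subsets of $\mathcal V(x_1)$. The flow (S8) therefore acts continuously on the weak $\omega$-limit set of $Y$, which is compact and metrizable. Birkhoff's recurrence theorem gives a point $\bar y$ of this set, with orbit $\bar Y$, and times $s_n,s_k'\to\infty$ such that
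$$Y(s_n+s)\rightharpoonup\bar Y(s)\ \text{ for all }s\ge0,\qquad\bar Y(s_k')\rightharpoonup\bar y.$$
Since $\Theta^*\Theta-1$ is compact on $W(x_1)$, the defect of $Y(s_n+\cdot)$ converges to that of $\bar Y$. It suffices to show that the latter is zero.

Let $x$ be a kick of $\bar y$ of size $\sigma'=\sigma/L$, with $z$ and $Z$ as in Lemma 4. We first bound $z$. A kick of $Y(s_n)$ of size $\sigma'$ is small, so its lifetime is at least $1$. By (S9), its orbit has norm at most $R/(1-t)$. The Picard iterates of (S5) built on the kernel $K_n$ of $t\mapsto\phi_t(Y(s_n))$ are thus at most $R^2/(1-t)^2$ on the diagonal.

Along a subsequence, $K_n$ converges locally uniformly on $[0,1)^2$. By weak lower semicontinuity of the norm, the limit dominates the kernel $\bar K$ of $t\mapsto\phi_t(\bar y)$ for $\succeq$. By monotonicity, the iterates built on $\bar K$ obey the same bound. Hence
$$t_*(x)\ge1,\qquad|z(t)|\le R/(1-t).$$

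Now read (S5) as a linear equation for $Z$, whose coefficient satisfies $|2\bar K+Z|\le3R^2/[(1-t)(1-t')]$. With $t=1-e^{-s}$ and $t'=1-e^{-s'}$, iteration gives
$$|Z(t,t')|\le\sigma'^2\sum_k\frac{(3R^2ss')^k}{k!^2}\le\sigma'^2e^{2R\sqrt{3ss'}}.$$
The vectors $e^{-s}z(t)$ are bounded, and their scalar product with each $z(t')$ tends to zero as $s\to\infty$. They therefore tend weakly to zero.

Consequently, the solution $X(s)=\bar Y(s)+e^{-s}z(t)$ of (S8) started at $x$ satisfies $X(s_k')\rightharpoonup\bar y$. On the other hand,
$$X(s)-e^{-s}x=\int_0^se^{-(s-s_1)}f(X(s_1))\,ds_1\ \in\ \overline{\Theta W(x)}.$$
A closed subspace is weakly closed, so $\bar y\in\overline{\Theta W(x)}$. This gives $\operatorname{dist}(x,\Theta W(x))\le|x-\bar y|=\sigma'$. By Lemma 4(b) the orbit of $x$ has zero defect, and by Lemma 4(a) so does the orbit of $\bar y$. ∎

## IV. Neutral modes

For a path $y$ in $H_0$, put $M(t)=a(y(t))-\lambda$ and $\mathcal LV=\dot V-MV$. The operator $\mathcal L$ is the linearization of the residual in fresh directions.

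**Lemma 6.** *Let $\eta>0$, and assume one of the following.*

*(i) $\lambda=0$, and $y$ is bounded and piecewise continuous on $[-T,T]$, where $T=1/\eta$.*

*(ii) $\lambda=1$, and $y$ is continuous on $\mathbb R$ with a stationary kernel $C\succeq C_0$, where $C_0$ is the kernel of a mean-field orbit $Y_0$.*

*Then there is a Lipschitz function $V:\mathbb R\to\mathcal F$ with compact support, contained in $[-T,T]$ in case (i), such that*
$$\|V(0)\|=1,\qquad\int\|\mathcal LV\|^2\le8\eta,\qquad\int\|V\|^2\le4/\eta.$$

*Proof.* We use linear-quadratic control. For $T\ge1/\eta$, solve the Riccati equation
$$-\dot Q=M^*Q+QM+\eta(1-Q^2),\qquad Q(T)=1,$$
in $\mathcal A$, backward on $[0,T]$. The inverse $Q^{-1}$ solves the same equation with $M$ replaced by $-M^*$. Dropping the negative quadratic term bounds both $Q$ and $Q^{-1}$ from above. So $Q$ exists on $[0,T]$ and stays positive and invertible. Let $Q_+=Q(0)$, and define $Q_-$ in the same way from the coefficient $-M(-t)$.

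If $\dot V=(M-\eta Q)V$, then $\frac d{dt}\tau(V^*QV)=-\eta(\|QV\|^2+\|V\|^2)$. Applying this on both sides of $t=0$, we extend any $V(0)\in\mathcal F$ to $[-T,T]$ with
$$\int_{-T}^T\big(\|\mathcal LV\|^2+\eta^2\|V\|^2\big)\le\eta\,\tau\big[V(0)^*(Q_++Q_-)V(0)\big].\tag{S10}$$

Let $p_\pm=\mathbf 1(Q_\pm\le2)$, in the von Neumann algebra generated by $\mathcal A$. Suppose that
$$\tau(p_+)+\tau(p_-)>1.\tag{S11}$$
Then the projection $p=p_+\wedge p_-$ is nonzero. It belongs to $\mathcal F$, since $p=\lim_n(p_+p_-)^n$ and all our operations have real coefficients. With $V(0)=p/\|p\|$, the right side of (S10) is at most $4\eta$. Multiplying $V$ by $1-|t|/T$ proves the lemma. It remains to establish (S11).

*Case (i).* By (F1), $M$ and $-M^*$ have the same law, so each $Q_\pm$ has the same law as its inverse. At least half of its spectral mass lies in $(0,1]$. By (F2), its spectrum is either $\{1\}$ or an interval with $1$ in its interior. Faithfulness of $\tau$ gives $\tau(p_\pm)>\frac12$.

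*Case (ii).* The kernel $C$ is even, so $-M(t)^*$ and $-M(-t)$ have the same law as processes. Hence $Q_-$ has the law of $Q_+^{-1}$, and
$$\tau(p_+)+\tau(p_-)=1+\tau\,\mathbf 1(\tfrac12\le Q_+\le2).$$
Suppose that (S11) fails for every $T\ge1/\eta$. The spectrum of $Q_+$ then avoids $(\frac12,2)$. By (F2) and continuity in $T$, either $Q_+\le\frac12$ for all these $T$, or $Q_-\le\frac12$ for all of them.

In the first case, stationarity gives $Q(t)\le\frac12$ for $t\le T-1/\eta$. On this interval, solutions of $\dot V=MV$ satisfy
$$\tfrac d{dt}\tau(V^*QV)\le-\tfrac34\eta\|V\|^2\le-\tfrac32\eta\,\tau(V^*QV).$$
Therefore $\int_t^{t+1}\|V\|^2$ decays exponentially. Since $M$ is bounded and stationary and $T$ is arbitrary, the propagator $\Psi(t,t')$ of $M$ decays exponentially as $t-t'\to+\infty$. In the second case it decays likewise as $t-t'\to-\infty$.

The second case is impossible, because $\tau\,\Psi(t,t')=e^{-(t-t')}$ by (S2). In the first case, the function
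$$\Phi(t)=\int_{-\infty}^t\Psi(t,t')\otimes f(Y_0(t'))\,dt'$$
is bounded in $\mathcal F\otimes\mathcal H$. Decompose it orthogonally according to word length. The components are
$$\Phi_0=1\otimes Y_0,\qquad\Phi_{k+1}(t)=\int_{-\infty}^te^{-(t-t')}a(y(t'))\Phi_k(t')\,dt'.$$
Let $\mathcal G$ denote convolution with $e^{-t}\mathbf 1_{t>0}$ in both time variables. By (S2), the kernels $C_k$ of the $\Phi_k$ obey $C_{k+1}=\mathcal G(2CC_k)$. Zero defect means that $C_0=\mathcal G(C_0^2)$. Since $C\succeq C_0$, induction gives $C_k\succeq2^kC_0$. This contradicts $\|\Phi_k(0)\|\le\|\Phi(0)\|$. ∎

## V. Construction of the paths

Let $y$ be a path with residual $r$, and apply Lemma 3 to a space $H_0$ containing all the paths and residuals constructed so far. *Dressing* $y$ by a mode $V$ is the replacement
$$y\ \to\ y+\sqrt\delta\,\iota V,\qquad r\ \to\ r+\sqrt\delta\,\iota(\mathcal LV)-\delta f(\iota V).\tag{S12}$$
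Both increments are orthogonal to $H_0$. Under repeated dressing, kernels add and residuals add in quadrature. The orthogonality of $f(\iota V)$ is where full non-reciprocity is essential: it prevents the second-order errors from accumulating.

### A. Lowering the multiplier

Call a *plateau of length $T$* a Lipschitz path $y$ on $[-T,0]$ with $|y|\ge\frac12$ and $|y(0)|=1$. Its *cost* is the integral in (S4) with $\lambda=0$.

**Proposition 7.** *Let $Y_0$ be a mean-field orbit, $T>|Y_0(0)|$ and $\varepsilon>0$. There is a plateau $y$ of length $T$ and cost at most $\varepsilon$ such that $\mathsf S(Y_0(0),y(-T))\le\varepsilon$.*

*Proof.* Take $\lambda=1$. Consider a path $y$ as in Lemma 6(ii), and its mode $V$, which is built from the operators $a(y(t))$ alone. By stationarity and (F1), the shift $y(t)\mapsto y(t+t')$ induces an isometry $\beta_{t'}$ of the part of $\mathcal F$ that they generate. Define
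$$\hat V(t)=\big(t'\mapsto\beta_{t'}V(t-t')\big)\ \in\ \mathcal F\otimes L^2(\mathbb R)\simeq\mathcal F\otimes\ell^2.$$
This mode has a stationary kernel, with $\|\hat V(t)\|^2=\int\|V\|^2$ and $\|\mathcal L\hat V(t)\|^2\le8\eta$. Moreover,
$$1\le\int\|V\|\|\dot V\|\le c\int\|V\|^2+8\eta,$$
where $c$ does not depend on $\eta$. For any $\zeta>0$, taking $\eta$ small and normalizing thus gives $\|\hat V(t)\|=1$ and $\|\mathcal L\hat V(t)\|\le\zeta/2$ for all $t$.

If $L\sqrt\delta\le\zeta/2$, dressing by $\hat V$ raises $|y|^2$ by $\delta$ and $|r|^2$ by at most $\zeta^2\delta$, at all times. It also preserves hypothesis (ii), so it can be repeated.

Take $n$ large, $h=(T^2-|Y_0(0)|^2)/n$ and $\zeta=h/T$. Repeated dressing of $Y_0$ yields paths $Y_1,\dots,Y_n$, with orthogonal increments and residuals $r_j$, such that at all times
$$|Y_{j+1}-Y_j|^2=h,\qquad|r_j|\le h,\qquad|Y_n|=T.$$

We pass from each path to the next during consecutive time intervals of length $h^{-1/2}$. On the $j$-th interval we follow $Y_j+\chi v$, where $v=Y_{j+1}-Y_j$ and $\chi$ rises linearly from $0$ to $1$. The residual is
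$$(1-\chi)r_j+\chi r_{j+1}+\dot\chi\,v+\chi(1-\chi)f(v),$$
whose norm is at most $(2+L)h$. The path has norm at least $|Y_0(0)|$. By (S4), the $n$ passages cost $O(nh^{3/2})=O(T^2\sqrt h)$, which tends to zero as $n\to\infty$.

Finally we follow $Y_n$ for a time $\log2$, ending at a time $s_1$. Set
$$y(t)=e^sY_n(s_1+s)/T,\qquad t=T(1-e^{-s}),\qquad-\log2\le s\le0.$$
This is a plateau of length $T$, with $|\dot y-f(y)|\le h/T^2$. Its cost also tends to zero. ∎

### B. Joining two plateaus

**Proposition 8.** *If $y_1,y_2$ are plateaus of length $T$ and cost at most $\varepsilon$, then*
$$\mathsf S\big(y_1(-T),-y_2(-T)\big)\le2\varepsilon+(72+2L_1)\,T^{-1/3}.$$

*Proof.* Take $\lambda=0$. Let $y^0(t)=y_1(t)$ for $t<0$ and $y^0(t)=-y_2(-t)$ for $t>0$. This path has a jump of norm at most $2$ at $t=0$. Its residual $r^0$ away from the jump satisfies $\int|r^0|^2/|y^0|^3\le2\varepsilon$.

Put $\eta=1/T$ and $R=T^{1/3}$. We dress the path $R^2/\delta$ times, each time by the mode that Lemma 6(i) provides for the current path. We claim that, if $\delta$ is small enough, then after $k$ steps
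$$\int|y-y^0|^2\le4k\delta/\eta,\qquad\int|r-r^0|^2\le9\eta k\delta.\tag{S13}$$

Assume (S13) at some step with $k\delta\le R^2$. Integrating $|\dot y|\le L|y|^2+|r|$ from $\pm T$ bounds $\sup|y|$ independently of $k$ and $\delta$. Lemma 6 then bounds $\sup\|V\|^2\le\int\|V\|\|\dot V\|$ in the same way. For small $\delta$, the next increment of the residual in (S12) therefore has squared $L^2$ norm at most $9\eta\delta$. By orthogonality, (S13) holds at step $k+1$.

The final path has the same endpoints and the same jump as $y^0$. It satisfies $|y|\ge|y^0|\ge\frac12$ and $|y(0^\pm)|^2=1+R^2$. Since $|r|^2=|r^0|^2+|r-r^0|^2$, its two halves cost at most $2\varepsilon+72\eta R^2$ by (S4). By (S3), the jump costs at most $2L_1/R$. ∎

### C. Proof of the Theorem

Let $x,x'\in\mathcal H$ be nonzero, and let $\varepsilon>0$. Apply Propositions 5 and 7 to $x$ and to $-x'$. For every large $T$ we obtain plateaus $y_1,y_2$ of length $T$ and cost at most $\varepsilon$, with
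$$\mathsf S(x,y_1(-T))\le2\varepsilon,\qquad\mathsf S(-y_2(-T),x')=\mathsf S(-x',y_2(-T))\le2\varepsilon.$$
Proposition 8 gives $\mathsf S(x,x')\le6\varepsilon+(72+2L_1)T^{-1/3}$. Letting $T\to\infty$ and then $\varepsilon\to0$, we get $\mathsf S\equiv0$. This contradicts the choice of $x_N,x_N'$ in Sec. II A. ∎

## VI. Proof of the Corollary

We apply the Theorem with a small value $\varepsilon'$, and use that $F$ is $O(1)$-Lipschitz by (S1).

(a) Join a point of $E$ to an arbitrary point by a path of integer duration and action at most $2\varepsilon'$. By Gronwall's inequality, $x(k+1)$ lies within $O(\sqrt{\varepsilon'})<\delta$ of the time-one image of $x(k)$. By induction, the endpoint lies in $E$.

(b) Along a controlled path, $\dot U\le-|\nabla U|^2+|\nabla U||u|\le|u|^2/4$. Hence $U(x')-U(x)\le S_T(x,x')/4$.

(c) The Langevin dynamics is $dx=F\,dt+\sqrt{2\theta}\,\Pi_x\circ dW$, where $\Pi_x$ is the tangential projection. Let $u$ drive $x$ to $x'$ in time $T$ with action at most $2\varepsilon$. If we add the drift $\Pi_xu(t)$, Itô's formula and Gronwall's inequality give $\mathbb E|x(T)-x'|^2\le c(T,\varepsilon)\,\theta$. For $\theta\le\theta_0$, the ball of radius $\delta$ around $x'$ thus has probability at least $\frac12$ under the tilted law.

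By Girsanov's theorem, the tilted law has relative entropy at most $\varepsilon N/(2\theta)$. The entropy inequality shows that the original probability $\mathsf p$ of the ball satisfies
$$\tfrac12\log(1/\mathsf p)\le\frac{\varepsilon N}{2\theta}+\log2.$$
Averaging over the starting point gives the bound for the stationary measure.

(d) Write $x=\varrho\hat x$ with $\hat x\in\mathbb S$, use the time $s=\int\varrho\,dt$, and apply the tangential force $\varrho^2u$. Then
$$\frac{d\hat x}{ds}=F(\hat x)+u,\qquad\frac{d\varrho}{ds}=\gamma+\langle\hat x,f(\hat x)\rangle\varrho-\varrho^2.$$
Whatever $u$ is, $\varrho$ stays in a compact subinterval of $(0,\infty)$ that depends only on $\delta$, $\gamma$ and $L$. The action is $\int\varrho^3|u|^2ds$. By the Theorem, $\hat x$ can therefore be brought to the direction of the target equilibrium in bounded time, at cost $O(\varepsilon')$. The radius then converges without forcing, at a uniform exponential rate, to the unique positive zero of its equation. This zero is the radius of the equilibrium. A short radial segment closes the remaining gap at arbitrarily small cost. ∎
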